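# A Short Proof of the Online to Batch Bound for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Tewari showed that, for Lipschitz and strongly convex losses, the regret that an online algorithm incurs on a random sample controls its excess risk with high probability. We give a short proof of their theorem from first principles. It applies Markov's inequality once, to a single integral, and needs no martingale tail inequality, discretization or union bound. The conclusion is slightly stronger than the original: the failure probability is four times smaller, and the range of the loss does not appear.

## 1 Introduction

An online to batch conversion turns a statement about regret into a statement about risk. For general convex losses, a conversion that holds with high probability costs $O(1/\sqrt T)$ on a sample of size $T$ [Cesa-Bianchi et al., 2004]. This is too much for strongly convex losses, where the average regret can be $O(\ln T/T)$ [Hazan et al., 2006].

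Kakade and Tewari [2008, Theorem 2] found a conversion that preserves the fast rate. Suppose the loss is $L$-Lipschitz and $\nu$-strongly convex, with values in $[0,B]$. They proved that, with probability at least $1-4\delta\ln T$, the average excess risk of the iterates is at most

$$\frac{\mathrm{Reg}_T}{T}+4\sqrt{\frac{L^2\ln(1/\delta)}{\nu}}\,\frac{\sqrt{\mathrm{Reg}_T}}{T}+\max\left\{\frac{16L^2}{\nu},6B\right\}\frac{\ln(1/\delta)}{T}. \tag{1}$$

Here $\mathrm{Reg}_T$ is the regret actually incurred, which is a random variable. Their proof bounds the conditional variances of a martingale and invokes the inequality of Freedman [1975]. Because the total variance is random, it then cuts the range of the variance into geometric slices and takes a union bound. A last lemma solves the resulting implicit inequality in two cases. Mehta [2017] follows the same route for exp-concave losses.

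The purpose of this paper is to reach (1) directly. Let $s$ be the cumulative excess risk and $g$ the amount by which it exceeds the regret, both in units of $2L^2/\nu$. We show that

$$W=\int_{1/T}^{1}e^{\eta g-\eta^2 s}\,\frac{d\eta}{\eta}$$

has mean at most $\ln T$, and that $W>1/\delta$ whenever (1) fails. Markov's inequality then gives the theorem.

Short arguments are already known for related statements. The exponential moment method with one fixed parameter $\eta$ [Zhang, 2005, Beygelzimer et al., 2011] is enough when a deterministic regret bound is available for tuning $\eta$. Van der Hoeven et al. [2023] use it under an almost sure bound on a shifted regret, which enters with a factor of 2. Harvey et al. [2019] give a simple analysis of stochastic gradient descent from a generalized Freedman inequality. These analyses do not give (1), which covers every algorithm and has the random regret with coefficient one. The appendix shows that the difference matters: a factor growing with $T$ in the failure probability is unavoidable for the random regret, though not for a deterministic bound. The usual way to let $\eta$ depend on the data is again a grid and a union bound [Seldin et al., 2012].

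Our ingredients come from earlier work. Playing the Lipschitz property against strong convexity is the idea of Lemma 1 of Kakade and Tewari [2008]. The one-step exponential estimate is the standard one, as in Beygelzimer et al. [2011]. Integrating over $\eta$ is the method of mixtures [Robbins, 1970], which Balsubramani [2014] and Orabona [2026] use for iterated logarithm bounds. Closest in technique is the Squint algorithm of Koolen and van Erven [2015]. From it we take the weight $d\eta/\eta$, and the observation that this weight gives equal mass to all intervals with the same ratio of endpoints.

Our contribution is to apply the mixture to the excess risk itself, without passing through a general concentration inequality. Two simplifications follow. First, the inequality that controls the variance also bounds the increments, so no separate range term is needed. Second, whenever (1) fails, the best $\eta$ lies well inside the range of integration, so there are no boundary cases.

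## 2 Setting

We work in the setting of Kakade and Tewari [2008]. Let $S$ be a compact convex set in a normed space, and let $f:S\times\mathcal Z\to[0,B]$ satisfy the following for some $L,\nu>0$.

**Assumption LIST.** For all $z\in\mathcal Z$, $\mathbf w,\mathbf w'\in S$ and $\theta\in[0,1]$:

1. $|f(\mathbf w;z)-f(\mathbf w';z)|\le L\|\mathbf w-\mathbf w'\|$.
2. $f(\theta\mathbf w+(1-\theta)\mathbf w';z)\le\theta f(\mathbf w;z)+(1-\theta)f(\mathbf w';z)-\frac\nu2\theta(1-\theta)\|\mathbf w-\mathbf w'\|^2$.

They state part 1 as a bound on subgradients, which implies the form above.

The data $Z_1,\dots,Z_T$ are independent. Their distributions may differ, but $F(\mathbf w):=\mathbb E[f(\mathbf w;Z_t)]$ is the same for all $t$. Let $\mathbf w^\star$ minimize $F$ over $S$. An online algorithm chooses $\mathbf w_t\in S$ as a function of $Z_1,\dots,Z_{t-1}$, and $\mathbb E_{t-1}$ is the expectation given these variables. Put

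$$\mathrm{Reg}_T:=\sum_{t=1}^Tf(\mathbf w_t;Z_t)-\min_{\mathbf w\in S}\sum_{t=1}^Tf(\mathbf w;Z_t),\qquad \mathrm{Diff}_T:=\sum_{t=1}^T\big(F(\mathbf w_t)-F(\mathbf w^\star)\big).$$

The square root in (1) presumes that the regret is nonnegative. To cover every outcome we use $\mathrm{Reg}_T^+:=\max\{\mathrm{Reg}_T,0\}$. Finally, we measure everything in units of $c:=2L^2/\nu$:

$$s:=\frac{\mathrm{Diff}_T}{c},\qquad r:=\frac{\mathrm{Reg}_T^+}{c},\qquad g:=s-r .$$

## 3 The Online to Batch Conversion

The following lemma collects what we need from the assumption on the loss.

**Lemma 1.** *Under assumption LIST, $s\le T$, and*

$$\mathbb E\big[e^{\eta g-\eta^2s}\big]\le1\qquad\text{for all }\eta\in[0,1].$$

Integrating it over $\eta$ gives the main theorem.

**Theorem 2.** *Suppose assumption LIST holds, $T\ge1$ and $0<\delta\le1/2$. With probability at least $1-\delta\ln T$,*

$$\frac1T\sum_{t=1}^TF(\mathbf w_t)-F(\mathbf w^\star)\le\frac{\mathrm{Reg}_T^+}{T}+4\sqrt{\frac{L^2\ln(1/\delta)}{\nu}}\,\frac{\sqrt{\mathrm{Reg}_T^+}}{T}+\frac{16L^2}{\nu}\,\frac{\ln(1/\delta)}{T}. \tag{2}$$

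*Since $F$ is convex, the same bound holds for $F(\bar{\mathbf w})-F(\mathbf w^\star)$, where $\bar{\mathbf w}:=\frac1T\sum_t\mathbf w_t$.*

This contains the theorem of Kakade and Tewari, because the right side of (2) is at most (1) and the failure probability is smaller. The restriction on $\delta$ loses nothing. Their proof assumes $T\ge3$ and $\delta<1/e$ (see their Lemma 3), and their statement is vacuous when $T\ge2$ and $\delta>1/2$.

### 3.1 Proofs

*Proof of Lemma 1.* Let

$$X_t:=\frac{f(\mathbf w_t;Z_t)-f(\mathbf w^\star;Z_t)}{c},\qquad \mu_t:=\mathbb E_{t-1}[X_t]=\frac{F(\mathbf w_t)-F(\mathbf w^\star)}{c},$$

so that $\sum_t\mu_t=s$ and $\sum_tX_t\le r$. Part 2 of LIST passes to $F$ by taking expectations. Hence, for $\theta\in(0,1]$,

$$0\le F(\theta\mathbf w_t+(1-\theta)\mathbf w^\star)-F(\mathbf w^\star)\le\theta c\mu_t-\frac\nu2\theta(1-\theta)\|\mathbf w_t-\mathbf w^\star\|^2 .$$

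Dividing by $\theta$ and letting $\theta\to0$ gives $\|\mathbf w_t-\mathbf w^\star\|^2\le2c\mu_t/\nu$. By part 1 of LIST,

$$X_t^2\le\frac{L^2}{c^2}\|\mathbf w_t-\mathbf w^\star\|^2\le\mu_t . \tag{3}$$

In particular $\mu_t^2\le\mathbb E_{t-1}[X_t^2]\le\mu_t$. So $\mu_t\le1$, which gives $|X_t|\le1$ and $s\le T$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, inequality (3) yields

$$\mathbb E_{t-1}\big[e^{-\eta X_t}\big]\le1-\eta\mu_t+\eta^2\mu_t\le e^{-(\eta-\eta^2)\mu_t}.$$

Thus each factor $e^{(\eta-\eta^2)\mu_t-\eta X_t}$ has mean at most 1 given the past, and so the product of these factors has mean at most 1. That product is at least $e^{(\eta-\eta^2)s-\eta r}=e^{\eta g-\eta^2s}$. $\square$

*Proof of Theorem 2.* By Lemma 1 and Fubini's theorem,

$$W:=\int_{1/T}^1e^{\eta g-\eta^2s}\,\frac{d\eta}{\eta}\qquad\text{satisfies}\qquad\mathbb E[W]\le\ln T .$$

Let $a:=8\ln(1/\delta)>4$. Multiplied by $T/c$, inequality (2) reads $g\le\sqrt{ar}+a$. Suppose it fails. Then both $g$ and $g-a$ exceed $\sqrt{ar}$, so $g(g-a)>ar$, that is, $g^2>as$.

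Also $4<g\le s\le T$. So for every $u\in[\frac14,\frac34]$ the point $\eta=ug/s$ lies in $[1/T,1]$, and at this point

$$\eta g-\eta^2s=u(1-u)\frac{g^2}{s}>\frac{3a}{16}>\ln\frac1\delta .$$

Therefore

$$W\ge\frac1\delta\int_{1/4}^{3/4}\frac{du}{u}=\frac{\ln3}{\delta}>\frac1\delta .$$

By Markov's inequality, this has probability at most $\delta\ln T$. $\square$

## 4 Applications

The proof of the main theorem is complete. We now record what the same lemma gives for the applications considered by Kakade and Tewari.

### 4.1 Learning with a Known Regret Bound

When the $Z_t$ are i.i.d. labeled examples and $f$ is the prediction loss, $F$ is the risk, and Theorem 2 bounds the excess risk of $\bar{\mathbf w}$. If the regret is bounded in advance, the familiar argument with a fixed $\eta$ applies and removes the factor $\ln T$.

**Corollary 3.** *Suppose assumption LIST holds and $\mathrm{Reg}_T\le\rho$ almost surely, for a constant $\rho\ge0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

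$$\mathrm{Diff}_T\le\rho+\sqrt{\frac{8L^2\rho\ln(1/\delta)}{\nu}}+\frac{8L^2\ln(1/\delta)}{\nu}.$$

*Proof.* Put $\ell=\ln(1/\delta)$, $r_0=\rho/c$, $m=\sqrt{1+r_0/\ell}$ and $\eta=1/(m+1)$. By Lemma 1 and Markov's inequality, $\eta(1-\eta)s\le\eta r_0+\ell$ with probability at least $1-\delta$. Rearranging,

$$s\le r_0+\frac{r_0+\ell}{m}+(m+2)\ell=r_0+2\sqrt{\ell(r_0+\ell)}+2\ell\le r_0+2\sqrt{\ell r_0}+4\ell .$$

Now multiply by $c$. $\square$

### 4.2 A Bound for PEGASOS

Take training pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|x_i\|_2\le R$. In each round, PEGASOS [Shalev-Shwartz et al., 2007] draws a fresh uniformly random batch $Z_t$ of these pairs and takes a projected subgradient step on

$$f(\mathbf w;Z_t)=\frac\lambda2\|\mathbf w\|_2^2+\frac1{|Z_t|}\sum_{(x,y)\in Z_t}[1-y(\mathbf w\cdot x)]_+ .$$

The mean $F$ is the SVM objective. On the ball of radius $1/\sqrt\lambda$, which contains its minimizer, LIST holds with $\nu=\lambda$ and $L=\sqrt\lambda+R$. Theorem 1 of Shalev-Shwartz et al. [2007] gives $\mathrm{Reg}_T\le L^2\ln T/\lambda$ for $T\ge3$ (see also equation (5) of Kakade and Tewari [2008]). Substituting this in Corollary 3 gives the following.

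**Corollary 4.** *For $T\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the iterates of* PEGASOS *satisfy*

$$\frac1T\sum_{t=1}^TF(\mathbf w_t)-F(\mathbf w^\star)\le\frac{(\sqrt\lambda+R)^2}{\lambda T}\left(\ln T+\sqrt{8\ln T\,\ln\frac1\delta}+8\ln\frac1\delta\right).$$

## Appendix

The following example is not used in any proof above. It shows that the factor $\ln T$ in Theorem 2 cannot be replaced by a constant, in contrast with Corollary 3.

**Proposition 5.** *There is a problem satisfying LIST such that, for every $\delta\in(0,1/2]$, some algorithm violates (2) with probability tending to 1 as $T\to\infty$.*

*Proof.* Take $S=[0,1]$ and $f(w;z)=w^2/2+zw$, with the $Z_t$ independent and uniform on $\{0,1\}$. Then LIST holds with $L=2$ and $\nu=1$, and $w^\star=0$ minimizes $f(\cdot\,;z)$ for both values of $z$. If the algorithm plays $w_t=1$ for $n$ rounds, then

$$0\le\mathrm{Reg}_n\le\frac{3n}2,\qquad\mathrm{Diff}_n-\mathrm{Reg}_n=\sum_{t=1}^n\Big(\frac12-Z_t\Big).$$

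At horizon $n$, inequality (2) requires this sum to be at most $C\sqrt n$, where $C$ depends only on $\delta$. By the law of the iterated logarithm, $\limsup_n n^{-1/2}\sum_{t\le n}(\frac12-Z_t)=\infty$ almost surely. So the first horizon $\tau$ at which (2) fails is almost surely finite.

Let the algorithm play 1 through round $\tau$ and 0 afterwards. Neither $\mathrm{Diff}$ nor $\mathrm{Reg}$ changes after round $\tau$, so (2) fails for every $T\ge\tau$. Finally, $\mathrm{Prob}(\tau\le T)\to1$. $\square$
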